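# Depth Meets Smoothness: The Exact Exponent of Privacy in Multilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trilevel learning has been argued to be more exposed to privacy leakage than bilevel learning, because nested solvers query the data more often. Whether depth has a cost that no algorithm can avoid has remained unclear. We determine this cost for $k$-level problems with strongly convex followers and losses of any real smoothness order $s\ge2$. With $n$ records and a $d$-dimensional leader, the minimax excess empirical risk under $(\epsilon,\delta)$-differential privacy is $(d/n\epsilon)^\gamma$ up to a logarithmic factor, for an explicit exponent $\gamma$. When all levels see private data, the single-level value $\gamma=1$ survives if and only if $s\ge k$. Beyond that depth, $\gamma$ decays doubly exponentially. For Lipschitz gradients it equals $1,\frac12,\frac18,\frac1{128}$ at $k=2,3,4,5$. We also determine $\gamma$ when the lower levels use only public data. For convex leaders under pure privacy, the upper and lower bounds agree up to constants.

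## 1 Introduction

In multilevel learning, $k$ players decide in turn, and each anticipates the responses of those below it. Player $j$ chooses $x_j$ and has objective $F_j=\frac1n\sum_i f_j(x_1,\dots,x_k;\xi_i)$, where $\xi_1,\dots,\xi_n$ are the records. The problem reads

$$
\min_{x_1}F_1\quad\text{s.t.}\quad x_2=\arg\min F_2\quad\text{s.t.}\quad\cdots\quad\text{s.t.}\quad x_k=\arg\min F_k. \tag{1}
$$

Robust hyperparameter optimization is an instance with $k=3$ [14].

Jiao and Yang [9] recently introduced differentially private trilevel learning for losses with Lipschitz gradients. They observe that unrolling $Q$ steps per level takes $O(Q)$ gradient queries for two levels and $O(Q^2)$ for three. From this they infer that trilevel problems are inherently more vulnerable, and that deeper ones are worse still. However, a query count is a property of a solver. For two levels it is misleading, since the single-level privacy rate can be attained [12]. This leads to a first question: **Does depth itself increase the cost of privacy, and by exactly how much?**

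In addition, the levels need not all be private. A lower level may, for example, pretrain on a public corpus. This leads to a second question: **How does the cost depend on the depth at which private data enter?**

We answer both through the sensitivity of the leader's objective. A follower with a smooth objective consumes one derivative. Once the derivatives are exhausted, each further follower uses the levels below it *twice*. They amplify a perturbation before the follower sees it, and they amplify the follower's reaction afterwards. A Hölder exponent $\sigma$ therefore becomes $\sigma^2/2$. Our contributions are the following.

1. We prove a stability bound for (1) with an explicit exponent $\gamma$, for every depth, smoothness order and deepest private level. Its constant is independent of all dimensions.
2. We give a pure differentially private mechanism with excess risk $\tilde O((d/n\epsilon)^\gamma)$. The logarithm disappears for convex leaders.
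3. We prove the lower bound $\Omega((d/n\epsilon)^\gamma)$ for all private algorithms. The followers in the hard instances are uniformly strongly convex on every dataset.

## 2 Related Work

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if

$$
\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta \tag{2}
$$

for all events $S$ and all datasets $D,D'$ that differ in one record. The case $\delta=0$ is called pure.

For one level, the optimal pure rate for convex losses is $d/n\epsilon$ [2]. Without convexity, this rate persists under approximate privacy up to logarithms [6]. Private bilevel optimization was studied in [5, 11]. The closest result is that of Lowy and Liu [12], who obtain the nearly tight pure rate $\tilde O(d/n\epsilon)$ for two levels. For three levels, the convergence guarantee in [9] concerns the gradient of a relaxed Lagrangian. We know of no earlier published minimax rate for $k\ge3$.

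Our mechanism combines two known tools: the exponential mechanism [13], and Lipschitz regularization in the dataset [3, 10]. The latter is related to inverse sensitivity [1].

### 2.2 Multilevel Optimization

Sato et al. [14] give a gradient method for (1). Giovannelli et al. [7] analyze a stochastic trilevel method when the followers' reduced objectives are strongly convex, and we adopt that assumption. They require Lipschitz third derivatives at the lowest level. Wang and Ma [16] treat compositions of smooth implicit response maps.

For one minimization problem, the Lipschitz and square-root stability estimates are classical [4, Section 4.4]. The main work here is to show that the worst cases of all the levels can occur simultaneously in one well-posed hierarchy.

## 3 Method

We first define the reduced problem and its exponent in Sec. 3.1. The mechanism follows in Sec. 3.2.

### 3.1 Reduced Objectives and the Privacy Exponent

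Let $x_j$ range over the closed unit ball $B_j\subset\mathbb R^{d_j}$, and put $d=d_1$. For a finitely supported distribution $P$ of records, let $F_j^P=\mathbb E_{\xi\sim P}f_j(\cdot\,;\xi)$. Starting from an empty $R_{k+1}^P$, define

$$
\begin{aligned}
\Phi_j^P(x_{\le j})&=F_j^P\big(x_{\le j},R_{j+1}^P(x_{\le j})\big),\\
r_j^P(x_{<j})&=\arg\min_{x_j\in B_j}\Phi_j^P(x_{<j},x_j),\\
R_j^P(x_{<j})&=\big(r_j^P(x_{<j}),\;R_{j+1}^P(x_{<j},r_j^P(x_{<j}))\big).
\end{aligned} \tag{3}
$$

The last two lines apply to the followers $j\ge2$. We call $\Phi_j^P$ the *reduced objective* of player $j$. A dataset $D$ is identified with its empirical distribution. The leader's *excess risk* is

$$
\mathcal E_D(x)=\Phi_1^D(x)-\min_{B_1}\Phi_1^D.
$$

For losses of smoothness order $s\ge2$, the smoothness of $\Phi_j^P$ will be $\sigma_j$, where

$$
\sigma_k=s,\qquad
\sigma_{j-1}=\begin{cases}
\sigma_j-1,&\sigma_j\ge2,\\
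1/(3-\sigma_j),&1<\sigma_j<2,\\
\sigma_j^2/2,&\sigma_j\le1.
\end{cases} \tag{4}
$$

Let $\ell\in\{2,\dots,k\}$ be the deepest level whose loss may depend on the private records. The *privacy exponent* is

$$
\gamma=\begin{cases}
\min\{1,\sigma_1\},&\sigma_\ell\ge2,\\[2pt]
\min\{1,\sigma_\ell\}\prod_{j=2}^{\ell-1}(\sigma_j/2),&\sigma_\ell<2.
\end{cases} \tag{5}
$$

The last branch of (4) squares $\sigma_j/2$. Hence, for $\ell=k$,

$$
\gamma=1\ \text{ if } s\ge k,\qquad
\gamma=2\,\big(2+2\lceil s\rceil-2s\big)^{-2^{\,k-\lceil s\rceil}}\ \text{ if } s<k. \tag{6}
$$

For an integer $s\le k$, this is $\gamma=2^{\,1-2^{k-s}}$.

### 3.2 Differentially Private Multilevel Optimization

Theorem 4.3 shows that changing $m$ records moves $\Phi_1^D$ by at most $C_1(m/n)^\gamma$. Calibrating the exponential mechanism to $m=1$ would give a bound of order $d/(\epsilon n^\gamma)$, which loses a factor $(d/\epsilon)^{1-\gamma}$. Algorithm 1 avoids this loss by first passing to a Lipschitz envelope. Below, $\operatorname{ham}$ is the Hamming distance between datasets of size $n$.

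**Algorithm 1** (Envelope Exponential Mechanism)

- **Input:** dataset $D$, budget $\epsilon$, scale $\lambda\in(0,1]$.
- Set $\Lambda=C_1\lambda^{\gamma-1}/n$ and $T=2\Lambda/\epsilon$.
- Form $\tilde\Phi^D(x)=\inf_{D'}\{\Phi_1^{D'}(x)+\Lambda\operatorname{ham}(D,D')\}$.
- **Output:** $\hat x\in B_1$ with density proportional to $\exp(-\tilde\Phi^D(x)/T)$.

## 4 Theoretical Analysis

Write $\sigma>0$ as $p+a$, with an integer $p\ge0$ and $a\in(0,1]$. Let $\|g\|_\sigma$ be the largest of the suprema of $\|D^ig\|$, $0\le i\le p$, and the $a$-Hölder constant of $D^pg$. Derivatives are measured in Euclidean operator norms. The corresponding space is denoted $\mathcal C^\sigma$. Thus $\mathcal C^1$ consists of bounded Lipschitz functions, and $s=2$ is the Lipschitz-gradient setting of [9].

**Assumption 4.1 (Smoothness)** *For all $j$ and $\xi$, $\|f_j(\cdot\,;\xi)\|_s\le L$ on $B_1\times\dots\times B_k$. The losses $f_j$ with $j>\ell$ do not depend on $\xi$.*

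**Assumption 4.2 (Well-Posed Followers)** *For every $P$, every $j\ge2$ and every $x_{<j}$, the function $\Phi_j^P(x_{<j},\cdot)$ is $\mu$-strongly convex, and its minimizer has norm at most $1/2$.*

Throughout, $\tau=d/(n\epsilon)$ and $\gamma_0=\min\{1,\sigma_1\}$.

**Theorem 4.3 (Stability of the Hierarchy)** *Under Assumptions 4.1 and 4.2, there is $C_1=C_1(k,s,L,\mu)$ such that*

$$
|\Phi_1^P(x)-\Phi_1^{P'}(x')|\le C_1\big(\mathrm{TV}(P,P')^\gamma+\|x-x'\|^{\gamma_0}\big). \tag{7}
$$

*Proof:* See Appendix A.

**Theorem 4.4 (Privacy and Utility)** *Under Assumptions 4.1 and 4.2, Algorithm 1 is $(\epsilon,0)$-DP. Let $\tau\le1$.*

*(a) With $\lambda=\tau\log(e/\tau)$, every dataset satisfies $\mathbb E\,\mathcal E_D(\hat x)\le C(\tau\log(e/\tau))^\gamma$, where $C=C(k,s,L,\mu)$.*

*(b) With $\lambda=\tau$, every dataset for which $\Phi_1^D$ is convex satisfies $\mathbb E\,\mathcal E_D(\hat x)\le5C_1\tau^\gamma$.*

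*Proof:* See Appendix B.

**Theorem 4.5 (Lower Bound)** *For all $k,s,\ell$ there are $L_0,c>0$ such that the following holds whenever $0<\epsilon\le1$ and $\tau\le1$. For each statement below, there is an instance satisfying Assumptions 4.1 and 4.2 with $L=L_0$, $\mu=1/2$ and $d_j\le2^{k-1}$ for $j\ge2$.*

*(a) Every $(\epsilon,\delta)$-DP algorithm with $\delta\le\epsilon/4$ has $\mathbb E\,\mathcal E_D(\hat x)\ge c\tau^\gamma$ on some dataset $D$.*

*(b) Every $(\epsilon,0)$-DP algorithm has $\mathbb E\,\mathcal E_D(\hat x)\ge c\tau^\gamma$ on some dataset $D$ for which $\Phi_1^D$ is linear.*

*Proof:* See Appendix C.

Theorem 4.5 allows a trusted curator and unlimited computation. It therefore also applies to any distributed protocol whose output is record-level DP, however much it communicates.

## 5 Examples

### 5.1 Three Levels

When all three levels are private, $\gamma=1/(4-s)$ for $2\le s\le3$, and $\gamma=1$ for $s\ge3$. With Lipschitz gradients, the optimal risk is thus about $\sqrt{d/n\epsilon}$. Lipschitz Hessians restore the bilevel rate. So does making the third level public.

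The square root can be seen with scalar variables. For $|\xi|\le1/4$, $\lambda\le1$ and a small constant $\theta$, take

$$
f_1=xy,\qquad f_2=\tfrac12y^2+z,\qquad
f_3=\tfrac12(z-\xi)^2-\theta\lambda^2\cos(z/\lambda)\sin(y/\sqrt\lambda).
$$

All second derivatives are bounded uniformly in $\lambda$. Let $t$ be the mean record, and put $Y=y/\sqrt\lambda$ and $Z=z/\lambda$. The third player solves $Z+\theta\sin Z\sin Y=t/\lambda$, so $\partial_Y^2Z=O(\theta)$.

Hence $\Phi_2=\lambda(Y^2/2+Z)$ is uniformly strongly convex in $y$. Its minimizer is $y=\sqrt\lambda\,(\theta\sin(t/\lambda)+O(\theta^2))$. For $\lambda=1/(4n)$, one record can move it by order $n^{-1/2}$.

### 5.2 Deeper Hierarchies

Up to logarithms, excess risk $\alpha$ requires $n\asymp(d/\epsilon)\,\alpha^{-1/\gamma}$ records, and this many suffice.

**Table 1:** The exponent $1/\gamma$.

| Smoothness | Deepest private level | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
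|---|---|---|---|---|---|---|
| $s=2$ | $k$ | 1 | 2 | 8 | 128 | 32768 |
| $s=2.5$ | $k$ | 1 | 3/2 | 9/2 | 81/2 | 6561/2 |
| $s=3$ | $k$ | 1 | 1 | 2 | 8 | 128 |
| $s=2$ | 3 | n/a | 2 | 4 | 32 | 2048 |
| $s=2$ | 2 | 1 | 1 | 2 | 8 | 128 |

The last two rows show that levels which never read a private record can still raise the cost of privacy.

## 6 Conclusion

Depth imposes a cost of privacy that no algorithm can avoid, and smoothness determines its size. When all levels are private, the exponent is unaffected exactly while $k\le s$, and it then decays doubly exponentially. This confirms the vulnerability suggested in [9] for Lipschitz gradients, and identifies the smoothness that removes it.

## References

[1] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

[2] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

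[3] J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. *ITCS*, 2013.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[5] Z. Chen and Y. Wang. Locally differentially private decentralized stochastic bilevel optimization with guaranteed convergence accuracy. *ICML*, 2024.

[6] A. Ganesh, A. Thakurta, and J. Upadhyay. Langevin diffusion: An almost universal algorithm for private Euclidean (convex) optimization. arXiv:2204.01585, 2022.

[7] T. Giovannelli, G. D. Kent, and L. N. Vicente. A stochastic gradient method for trilevel optimization. arXiv:2505.06805, 2025.

[8] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[9] Y. Jiao and K. Yang. Privacy meets hierarchy: Differentially private distributed trilevel learning. *NeurIPS*, 2026.

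[10] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

[11] G. Kornowski. Differentially private bilevel optimization. arXiv:2409.19800, 2024.

[12] A. Lowy and D. Liu. Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. *NeurIPS*, 2025.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[14] R. Sato, M. Tanaka, and A. Takeda. A gradient method for multilevel optimization. *NeurIPS*, 2021.

[15] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[16] X. Wang and S. Ma. Fully first-order optimization for implicit multilevel compositions via recursive perturbations. arXiv:2610.25670, 2026.

## A Proof of Theorem 4.3

In this appendix, constants depend only on $k,s,L,\mu$. All domains are convex and have diameter $O(1)$. We use two elementary facts, whose constants are dimension-free in operator norms:

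- A $\mathcal C^\sigma$ bound implies a $\mathcal C^{\sigma'}$ bound for $\sigma'\le\sigma$.
- By the chain rule, a composition of two maps bounded in $\mathcal C^\sigma$ is bounded in $\mathcal C^\sigma$, provided one of them is $O(1)$-Lipschitz.

**Lemma A.1** *Let $\|\Phi\|_\sigma=O(1)$. Suppose $\Phi(u,\cdot)$ is $\mu$-strongly convex on a unit ball, with minimizer $r(u)$ of norm at most $1/2$. Then $r$ is bounded in $\mathcal C^{\sigma/2}$ if $\sigma\le1$, in $\mathcal C^{1/(3-\sigma)}$ if $1<\sigma\le2$, and in $\mathcal C^{\sigma-1}$ if $\sigma>2$.*

*Proof of Lemma A.1:* Put $x=r(u)$ and $x'=r(u')$. Adding the quadratic growth inequalities at the two minimizers gives

$$
\mu\|x-x'\|^2\le[\Phi(u,x')-\Phi(u,x)]-[\Phi(u',x')-\Phi(u',x)]. \tag{8}
$$

If $\sigma\le1$, the right side is $O(\|u-u'\|^\sigma)$.

If $1<\sigma\le2$, the gradient of $\Phi(\cdot,x')-\Phi(\cdot,x)$ is $O(\|x-x'\|^{\sigma-1})$. Thus $\|x-x'\|^{3-\sigma}=O(\|u-u'\|)$.

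If $\sigma>2$, the previous case shows that $r$ is Lipschitz. The minimizer is interior, so the implicit function theorem gives

$$
Dr(u)=M(u,r(u)),\qquad M=-(\nabla_{xx}^2\Phi)^{-1}\nabla_{xu}^2\Phi.
$$

Matrix inversion has dimension-free derivative bounds on $\{A\succeq\mu I\}$, so $M$ is bounded in $\mathcal C^{\sigma-2}$. A bound for $r$ in $\mathcal C^{\sigma'}$ with $\sigma'\ge1$ therefore improves to one in $\mathcal C^{\min\{\sigma'+1,\sigma-1\}}$. Iterating proves the claim. □

**Joint regularity.** Let $\Delta=\mathrm{TV}(P,P')$, and write $P'-P=\Delta(Q'-Q)$ with probability distributions $Q,Q'$. For $t\in[0,\Delta]$, the measure $P_t=P+t(Q'-Q)$ is a probability distribution. The functions $F_j^{P_t}$ are bounded in $\mathcal C^s$ jointly in $t$ and the variables. If $\Delta=0$, omit $t$.

We show by downward induction that, jointly in $t$ and the variables, $\Phi_j$ and $R_{j+1}$ are bounded in $\mathcal C^{\sigma_j}$. This holds for $j=k$. Given it for $j$, apply Lemma A.1 with $u=(t,x_{<j})$, and recall that $R_j(u)=(r_j(u),R_{j+1}(u,r_j(u)))$.

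- If $\sigma_j>1$, then $r_j$ is bounded in $\mathcal C^{\sigma_{j-1}}$ and $R_{j+1}$ is Lipschitz. The composition rule applies.
- If $\sigma_j\le1$, the Hölder exponents $\sigma_j/2$ and $\sigma_j$ multiply to give $\sigma_{j-1}$.

In both cases $R_j$, and then $\Phi_{j-1}$, is bounded in $\mathcal C^{\sigma_{j-1}}$. At $j=1$ this proves (7) with $\gamma_0$ in place of $\gamma$, which settles the case $\sigma_\ell\ge2$.

**Public lower levels.** Let $\sigma_\ell<2$. Since $R_{\ell+1}$ does not depend on $P$, we have

$$
\Phi_\ell^{P'}-\Phi_\ell^P=\Delta\,(\Phi_\ell^{Q'}-\Phi_\ell^Q).
$$

As functions of $x_\ell$, both $\Phi_\ell^Q$ and $\Phi_\ell^{Q'}$ are convex and bounded by $L$ on the unit ball. They are therefore $4L$-Lipschitz on the ball of radius $1/2$. By (8), $\|r_\ell^P-r_\ell^{P'}\|\le8L\Delta/\mu$. Hence $\sup\|R_\ell^P-R_\ell^{P'}\|=O(\Delta^{\min\{1,\sigma_\ell\}})$.

Now let $2\le j<\ell$, so that $\sigma_j<1$. Suppose $\sup\|R_{j+1}^P-R_{j+1}^{P'}\|=O(\Delta^\beta)$. Then $\Phi_j$ changes uniformly by $O(\Delta^\beta)$, and by (8) $r_j$ changes by $O(\Delta^{\beta/2})$. Since $R_{j+1}$ is $\sigma_j$-Hölder, $R_j$ changes by $O(\Delta^{\beta\sigma_j/2})$. Iterating down to $j=2$ gives the exponent in (5). □

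## B Proof of Theorem 4.4

**Privacy.** The envelope $\tilde\Phi^D$ is an infimum of uniformly bounded, uniformly Hölder functions, so it is continuous. By the triangle inequality, changing one record changes it by at most $\Lambda$. The output density then changes by a factor of at most $e^{2\Lambda/T}=e^\epsilon$.

**Bias.** For every $m\ge0$ we have $C_1(m/n)^\gamma\le C_1\lambda^\gamma+\Lambda m$, as one sees by comparing $m/n$ with $\lambda$. Theorem 4.3 gives

$$
\Phi_1^D-C_1\lambda^\gamma\le\tilde\Phi^D\le\Phi_1^D. \tag{9}
$$

Note that $Td=2C_1\lambda^{\gamma-1}\tau$. Let $x^*$ minimize $\Phi_1^D$. All integrals below use the uniform probability measure on $B_1$.

**Part (a).** The relative entropy of the output with respect to the uniform measure is nonnegative. This says that

$$
\mathbb E\,\tilde\Phi^D(\hat x)\le-T\log\int e^{-\tilde\Phi^D/T}.
$$

Restrict the integral to $(1-\rho)x^*+\rho B_1$, which has measure $\rho^d$. By (7) and (9),

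$$
\mathbb E\,\mathcal E_D(\hat x)\le C_1\lambda^\gamma+2C_1\rho^{\gamma_0}+Td\log(1/\rho).
$$

For $\rho=\tau^{1/\gamma_0}$ and $\lambda=\tau\log(e/\tau)$, the right side is at most $(3+2/\gamma_0)C_1\lambda^\gamma$.

**Part (b).** For $\lambda=\tau$ we have $C_1\lambda^\gamma/T=d/2$. By (9), the output density is at most $e^{d/2}e^{-\mathcal E_D/T}/\int e^{-\mathcal E_D/T}$.

Convexity gives $\mathcal E_D((x+x^*)/2)\le\mathcal E_D(x)/2$. A change of variables then yields $\int e^{-\mathcal E_D/(2T)}\le2^d\int e^{-\mathcal E_D/T}$. Hence $\mathbb E\,e^{\mathcal E_D(\hat x)/(2T)}\le e^{d/2}2^d$. By Jensen's inequality,

$$
\mathbb E\,\mathcal E_D(\hat x)\le(1+2\log2)Td\le5C_1\tau^\gamma.\qquad\square
$$

## C Proof of Theorem 4.5

We build followers that amplify a signal of size $\lambda$ to size $\lambda^\gamma$, and then feed them a hard single-level problem. Fix $k,s,\ell$ and put $\eta=2^{-k}$.

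### C.1 Networks of Followers

A *$j$-network* has inputs $u\in[-1,1]^q$ and a signal $t\in[-\eta,\eta]$. It consists of:

- players $i=j+1,\dots,k$, with variables $x_i\in[-1,1]^{d_i}$, where $d_i\le2^{k-j}$;
- losses $G_i(u,x_{>j})$, and a readout $\mathrm{out}(u,x_{>j})$;
- if $\ell>j$, a possibly empty set of coordinates $z$ of $x_\ell$, for each of which $-tz$ is added to the loss of player $\ell$.

For all values of $t$, $u$ and the preceding variables, we require each reduced objective to be $\frac12$-strongly convex. We also require every coordinate of its minimizer to lie in $[-\eta,\eta]$. The network *computes* the readout evaluated at the responses, which is a function of $(t,u)$.

A family of functions with a common number of inputs is *available at level $j$* if its members are computed by $j$-networks whose losses and readouts are uniformly bounded in $\mathcal C^s$. Availability is preserved by bounded scalar multiples and by adding unused inputs.

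Two kinds of functions are immediately available. Bounded $\mathcal C^s$ families of functions of $u$ are available at every level, using idle players with losses $x_i^2/2$. The function $t$ is available at level 1: give player $\ell$ the loss $z^2/2-tz$, and read out $z$.

**Lemma C.1 (Stacking)** *Let $j\ge2$, and let $y$ have one or two coordinates. Suppose $H(t,u,y)$ and $h(t,u,y)$ are available at level $j$. Put $\Psi=\frac12\|y\|^2+H$. If $j=\ell$, we may also subtract $ty_1$ from $\Psi$. Suppose $\Psi$ is $\frac12$-strongly convex in $y$, and its minimizer $r(t,u)$ has coordinates in $[-\eta,\eta]$. Then $h(t,u,r(t,u))$ is available at level $j-1$.*

*Proof of Lemma C.1:* Run the two networks side by side. Each player $i>j$ controls its variables from both networks and pays the sum of its two losses. By induction from the bottom, its reduced objective is the sum of the two reduced objectives, in disjoint variables. The responses and the strong convexity are therefore unchanged, and the dimension is at most $2^{k-j+1}$.

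Add player $j$ with variable $y$. Its loss is $\frac12\|y\|^2$ plus the readout for $H$, minus $ty_1$ if that option is used. Its reduced objective is $\Psi$. Keep the readout for $h$. □

### C.2 Smooth Levels

We use Whitney's extension theorem [15, Chapter VI, Theorem 4] in the following form. Let $E\subset\mathbb R^N$ be closed, and let $\sigma=p+a$ with $a\in(0,1]$. Suppose polynomials $J_e$, $e\in E$, of degree at most $p$ satisfy

$$
|\partial^\nu J_e(e)|\le M,\qquad
|\partial^\nu(J_e-J_{e'})(e')|\le M\|e-e'\|^{\sigma-|\nu|}\qquad(|\nu|\le p). \tag{10}
$$

Then some $H$ with $\|H\|_\sigma\le C(N,\sigma)M$ has Taylor polynomial $J_e$ at every $e\in E$.

**Lemma C.2 (Losing One Derivative)** *Let $\sigma\ge2$ and $j\ge2$. Suppose all bounded $\mathcal C^\sigma$ families of functions of $u$, with any number of inputs, are available at level $j$. Then all bounded $\mathcal C^{\sigma-1}$ families are available at level $j-1$. The conclusion extends to functions of $(t,u)\in[-1,1]^{q+1}$ if the hypothesis does, or if $j=\ell$.*

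*Proof of Lemma C.2:* After scaling, assume $\|h\|_{\sigma-1}\le\theta$, where $\theta\le\eta$ is a small constant. Let $E$ be the graph of $h$. For $e=(u_0,h(u_0))$, let $\pi_e$ be the Taylor polynomial of $h$ at $u_0$ of degree $p-1$. Set

$$
H_e(u,y)=\tfrac12\pi_e(u)^2-y\,\pi_e(u),
$$

and let $J_e$ be its Taylor polynomial at $e$ of degree $p$.

We check (10) with $M=O(\theta)$. Put $\rho=\|e-e'\|=O(1)$. The polynomial $H_e$ has bounded degree and coefficients $O(\theta)$. This gives the first condition. It also gives $\partial^\nu(H_e-J_e)(e')=O(\theta\rho^{p+1-|\nu|})$. It remains to bound the derivatives at $e'$ of

$$
H_e-H_{e'}=(\pi_e-\pi_{e'})\cdot\big(\tfrac12(\pi_e+\pi_{e'})-y\big).
$$

The derivatives of order $i$ of the first factor are $O(\theta\rho^{\sigma-1-i})$ for $i<p$, and zero otherwise. The second factor has value $O(\rho^{\sigma-1})=O(\rho)$ and bounded derivatives, so its derivatives of order $i$ are $O(\rho^{1-i})$. Leibniz's rule now gives (10).

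Let $H$ be the extension. For small $\theta$, its gradient is $\frac12$-Lipschitz. At each $e\in E$, the full gradient of $\frac12y^2+H$ equals that of $\frac12(y-\pi_e(u))^2$, which is zero. Thus $\frac12y^2+H$ is $\frac12$-strongly convex in $y$, with minimizer $h(u)$. Lemma C.1 with readout $y$ proves the first claim. If the hypothesis covers functions of $t$, the same proof applies with $t$ as an extra argument.

Finally let $j=\ell$ and $h=h(t,u)$. Construct $H(z,u,y)$ with a new variable $z$ in place of $t$. The function

$$
\tfrac12z^2+\tfrac12y^2+H(z,u,y)-tz
$$

is $\frac12$-strongly convex in $(z,y)$, and its gradient vanishes at $(t,h(t,u))$. Apply Lemma C.1 again. □

By (4), $\sigma_{j-1}\ge1$ holds exactly when $\sigma_j\ge2$. Induction from level $k$ therefore gives:

**(★)** If $\sigma_j\ge1$, all bounded $\mathcal C^{\sigma_j}$ families of functions of $u$ are available at level $j$. If also $j<\ell$, the same holds for functions of $(t,u)$.

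### C.3 Rough Levels

Let $0<\beta\le1$, and let $v$ be either an input coordinate or the signal $t$. We say that level $j$ has a *$\beta$-gate* if there are $\lambda_0\in(0,1]$ and functions $A_\lambda:[-1,1]\to[-2,2]$, for $0<\lambda\le\lambda_0$, with two properties.

1. $A_\lambda(v)=v/(2\lambda)$ whenever $|v|\le\lambda$.
2. Let $\psi_\lambda:[-1,1]^q\to[1,2]$ be any smooth family with $\|D^i\psi_\lambda\|=O(\lambda^{-i\beta})$ for $i=1,2$. Then the family $\lambda^\beta A_\lambda(v)\psi_\lambda(u)$ is available at level $j$.

The gate is *public* if $v$ is an input, and *private* if $v=t$. The factor $\psi_\lambda$ will let a gate tilt the objective of the player above it while keeping that objective convex.

**Lemma C.3 (Gates)**

*(i) If all bounded $\mathcal C^1$ families are available at level $j$, then level $j$ has a $1$-gate.*

*(ii) If $1<\sigma<2$ and all bounded $\mathcal C^\sigma$ families are available at level $j\ge2$, then level $j-1$ has a $1/(3-\sigma)$-gate.*

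*The gates in (i) and (ii) are public. Private ones also exist if the hypothesis covers functions of $t$.*

*(iii) If level $j\ge2$ has a $\beta$-gate and a public $\sigma$-gate, then level $j-1$ has a $(\beta\sigma/2)$-gate of the same kind as the $\beta$-gate.*

*Proof of Lemma C.3:* Fix a smooth $\chi:\mathbb R\to[-1,1]$ with bounded derivatives and $\chi(w)=w/2$ on $[-1,1]$.

(i) Take $A_\lambda(v)=\chi(v/\lambda)$. The functions $\lambda\chi(v/\lambda)\psi_\lambda(u)$ are uniformly bounded and uniformly Lipschitz.

(ii) We confine a follower between two steep convex walls. Choose three smooth even functions:

- a convex $\omega$ that vanishes on $[-1,1]$ and has $\omega'(2)\ge1$;
- a cutoff $\zeta$ that equals $1$ on $[-6,6]$ and vanishes outside $[-7,7]$;
- a convex $\Omega$ that vanishes on $[-5,5]$, with $\Omega''\ge1$ on $6\le|w|\le7$ and $\Omega''=0$ for $|w|\ge8$.

For $g\in[-1,1]$ and $\psi\in[1,2]$, put

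$$
\Gamma(g,\psi,w)=\zeta(w)\big[\psi^2\omega(w/\psi)-g\psi w\big]+K\Omega(w).
$$

For a large constant $K$, this function is convex in $w$. Its first and second derivatives are bounded. Let $\rho=\lambda^{1/(3-\sigma)}\ge\lambda$, and define

$$
H(v,u,y)=\rho^\sigma\,\Gamma\big(\chi(v/\rho),\psi_\lambda(u),y/\rho\big).
$$

Then $H=O(1)$, $\|DH\|=O(\rho^{\sigma-1})$ and $\|D^2H\|=O(\rho^{\sigma-2})$. Over a distance $\Delta$, the derivative $DH$ changes by $O(\min\{\rho^{\sigma-1},\rho^{\sigma-2}\Delta\})=O(\Delta^{\sigma-1})$. So $H$ is bounded in $\mathcal C^\sigma$, and is available at level $j$.

The function $\frac12y^2+H$ is $1$-strongly convex in $y$. Substituting $y=\rho\psi_\lambda(u)w$ with $|w|\le2$ turns it into

$$
\rho^2\psi_\lambda(u)^2\Big[\tfrac12w^2+\rho^{\sigma-2}\big(\omega(w)-\chi(v/\rho)w\big)\Big].
$$

The derivative of the bracket is negative at $-2$ and positive at $2$. Its minimizer $A_\lambda(v)$ therefore lies in $(-2,2)$, and it does not depend on $\psi_\lambda$. For $|v|\le\lambda$ it equals $\rho^{\sigma-3}v/2=v/(2\lambda)$.

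The follower's response is thus $\rho A_\lambda(v)\psi_\lambda(u)$. Its absolute value is at most $4\rho\le\eta$ when $\lambda$ is small. Apply Lemma C.1 with readout $y$.

(iii) Let $A$ belong to the $\beta$-gate and $A'$ to the public $\sigma$-gate. Put $\rho=\lambda^{\beta/2}$ and $S=(3+\chi)/2$. Then $S$ takes values in $[1,2]$, and $S'=1/4$ on $[-1,1]$. For a small constant $\theta\le1/2$, define

$$
H=-4\theta\,\lambda^\beta A_\lambda(v)\,S(y/\rho),\qquad
h=\frac2\theta\,\rho^\sigma A'_\rho(y)\,\psi_\lambda(u). \tag{11}
$$

The first gate makes $H$ available at level $j$, because $\rho^{-i}\le\lambda^{-i\beta}$. The second gate, used at scale $\rho$, makes $h$ available. Indeed, the bound required of $\psi_\lambda$ for a $(\beta\sigma/2)$-gate is exactly $O(\rho^{-i\sigma})$.

We have $|\partial_y^2H|\le8\theta\sup|S''|\le\frac12$. Hence $\frac12y^2+H$ is $\frac12$-strongly convex. Its derivative vanishes at $y=\theta\rho A_\lambda(v)$, and this point satisfies $|y|\le\rho\le\eta$ for small $\lambda$. There $A'_\rho(y)=y/(2\rho)$, so

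$$
h=\lambda^{\beta\sigma/2}A_\lambda(v)\psi_\lambda(u).
$$

Lemma C.1 completes the proof. □

**Lemma C.4 (Amplifier)** *There is a family $a_\lambda(t)$, $0<\lambda\le1$, available at level $1$ with no inputs, such that $a_\lambda(t)=\frac12\lambda^{\gamma-1}t$ for $|t|\le\eta\lambda$.*

*Proof of Lemma C.4:* If $\gamma=1$, or if $\lambda$ is bounded below by a constant, a bounded multiple of $t$ suffices. Otherwise it is enough to find a private $\gamma$-gate at level 1 and take $\psi_\lambda\equiv1$.

Every level with $\sigma_j\le1$ has a public $\sigma_j$-gate. For the largest such $j$, either $\sigma_j=1$ or $1<\sigma_{j+1}<2$, and the gate comes from (★) and Lemma C.3(i) or (ii). For smaller $j$, it comes from Lemma C.3(iii).

Suppose $\sigma_\ell\ge2$. Then the level at which (★) was just used has index less than $\ell$. The same induction therefore produces private gates, ending with exponent $\sigma_1=\gamma$.

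Suppose instead that $\sigma_\ell<2$. We first obtain a private $\min\{1,\sigma_\ell\}$-gate at level $\ell-1$.

- If $\sigma_\ell>1$, then (★) makes all bounded $\mathcal C^2$ families available at level $\ell$. Apply Lemma C.2 with $\sigma=2$ and $j=\ell$, followed by Lemma C.3(i).
- If $\sigma_\ell\le1$, apply Lemma C.1 with $\Psi=z^2/2-tz$. As the readout, use the public $\sigma_\ell$-gate with $v=z$.

Now apply Lemma C.3(iii) for $j=\ell-1,\dots,2$. Each step multiplies the exponent by $\sigma_j/2$, which gives (5). □

### C.4 The Hard Datasets

Let $b(x_1;\xi)\in[-1,1]$ have $\mathcal C^s$ norm bounded independently of $d$. In the network for $a_\lambda$, replace each term $-tz$ by the per-record term $-\eta\,b(x_1;\xi)z$. Give the leader the loss $-\mathrm{out}$.

Each follower's minimizer has norm at most $2^{(k-1)/2}\eta\le1/2$. Restricting the cubes to unit balls therefore changes no response. Assumptions 4.1 and 4.2 hold for every $P$, with $\mu=1/2$ and some $L_0=L_0(k,s,\ell)$. Writing $\bar b_D$ for the average of $b$ over $D$, we obtain

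$$
\Phi_1^D(x)=-\tfrac\eta2\,\lambda^{\gamma-1}\,\bar b_D(x)\qquad\text{whenever }|\bar b_D(x)|\le\lambda. \tag{12}
$$

The remaining steps adapt standard single-level arguments [2, 6, 8]. Apply (2) to an event, and in the reverse direction to its complement. Adding the two inequalities shows that neighboring datasets satisfy

$$
\mathrm{TV}\big(\mathcal M(D),\mathcal M(D')\big)\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta. \tag{13}
$$

**Part (a).** A maximal $\frac12$-separated subset of $B_1$ has at least $2^d$ points, by volume. Label $2^d$ of them as $x_v$, $v\in\{\pm1\}^d$. Let $\phi(x)\in[0,1]$ be a fixed smooth function of $\|x\|^2$, with $\phi(0)=1$ and support in $\|x\|\le1/5$. Put

$$
b_i(x)=\sum_v v_i\,\phi(x-x_v).
$$

The supports are disjoint, so $|b_i|\le1$ and all derivative bounds are independent of $d$. The possible records are $(i,\pm)$, with $b=\pm b_i$, and a null record with $b=0$.

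Let $m=\lfloor1/\epsilon\rfloor$ and $\lambda=dm/n\in[\tau/2,\tau]$. The dataset $D_v$ has $m$ copies of $(i,v_i)$ for each $i$, padded with null records. By (12), the point $x_v$ is optimal and

$$
\mathcal E_{D_v}(x)=\tfrac\eta2\lambda^\gamma\Big(1-\frac1d\sum_iv_ib_i(x)\Big).
$$

Flipping $v_i$ changes $m$ records. By (13), the output law changes by at most $m(\epsilon/2+\delta)\le3/4$ in total variation. For uniformly random $v$, it follows that $\mathbb E[v_ib_i(\hat x)]\le3/4$. The average excess risk is therefore at least $\eta\lambda^\gamma/8$.

**Part (b).** Let the records be vectors in $B_1$, with $b(x;\xi)=\langle x,\xi\rangle$. Put $m=\max\{1,\lfloor d/(4\epsilon)\rfloor\}$ and $\lambda=m/n\in[\tau/8,1]$. For a unit vector $v$, let $D_v$ have $m$ copies of $v$, padded with zeros. By (12), $\Phi_1^{D_v}$ is linear and

$$
\mathcal E_{D_v}(x)=\tfrac\eta2\lambda^\gamma\big(1-\langle x,v\rangle\big).
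$$

If $m=1$, choose $v$ uniformly from two opposite unit vectors. Then (13) gives $\mathbb E\langle\hat x,v\rangle\le1/2$.

If $m>1$, choose $v$ uniformly from $\{\pm d^{-1/2}\}^d$. By group privacy, the output law on $D_v$ is at most $e^{\epsilon m}\le e^{d/4}$ times the law on the all-zero dataset. Therefore

$$
\mathbb E\,e^{d\langle\hat x,v\rangle}\le e^{d/4}\sup_{x\in B_1}\prod_i\cosh(\sqrt d\,x_i)\le e^{3d/4}.
$$

Jensen's inequality gives $\mathbb E\langle\hat x,v\rangle\le3/4$. In both cases the average excess risk is at least $\eta\lambda^\gamma/8$. □

**Remark C.5** The exponent $\gamma$ in Theorem 4.3 is also optimal. In (12), moving mass $\lambda$ from a record with $b=0$ to one with $b=1$ changes the leader's objective by $\eta\lambda^\gamma/2$.

## D Limitations

The results concern empirical risk at a fixed depth, and the constants depend on $k$. Algorithm 1 needs a trusted curator, and we do not claim that it is efficient. For nonconvex leaders, a factor $\log^\gamma(e/\tau)$ separates the bounds. For convex leaders with $\delta>0$, we do not determine the optimal dependence on $d$. Finally, the hard instances use followers of dimension up to $2^{k-1}$. The exponent for followers whose dimension is bounded independently of $k$ remains open.
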